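\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pd}{\,\mathrm{d}}
\newcommand{\Pm}{\pi_{\mathrm{m}}}
\newcommand{\Pf}{\pi_{\mathrm{f}}}
\newcommand{\Ph}{\hat\pi_{\mathrm{f}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Hel}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\be}{\mathbf{e}}

\title{Analysis of the Fokker--Planck modelling error for reaction networks with many species}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor methods solve the stationary chemical Fokker--Planck equation (CFPE) in high dimensions, but the estimates that justify this equation are made for one network at a time [Liao, 2019]. We ask how many species it can handle. Consider an open monomolecular network whose mean copy numbers are at least $V$, with the noise cut off far from equilibrium. We prove that the CFPE marginal on any $d$ species, rounded to the lattice, is within $C\sqrt{d/V}$ of the exact marginal in total variation, and within $C\sqrt d/V$ under detailed balance. The constant does not depend on the number $N$ of species, the reaction graph or the rate constants. For large $V$, the first order is attained by an irreversible chain, and the second by every detailed balanced monomolecular network with comparable copy numbers. For the latter, the joint error vanishes as $V\to\infty$ if and only if $N=o(V^2)$. We also bound the artificial boundary error. Bimolecular networks can be much worse: for a detailed balanced dimerization cascade with $\lceil3\log_2V\rceil$ species, widely separated rates and propensities regularised far from equilibrium, the error tends to one.
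\end{abstract}

\section{Introduction}

\subsection{Monomolecular networks}

Consider species $X_1,\dots,X_N$, write $X_0=\emptyset$, and take reactions
\begin{equation}\label{eq:network}
X_a\overset{k_{ab}}{\longrightarrow}X_b,\qquad a\ne b,\quad 0\le a,b\le N,
\end{equation}
with propensities $k_{ab}x_a$. We set $x_0=1$, so the volume is absorbed in the inflow rates. The network is assumed \emph{open}: the directed graph on $\{0,\dots,N\}$ with edges $k_{ab}>0$ is strongly connected. The rate equation then has a unique equilibrium $m\in(0,\infty)^N$. The stationary solution $\Pm$ of the chemical master equation (CME) is the product of Poisson distributions with means $m_i$ \cite{JH}. We measure the system size by
\[
V=\min_{1\le i\le N}m_i .
\]
With $m_0=1$, the fluxes $f_{ab}=k_{ab}m_a$ satisfy $\sum_bf_{ab}=\sum_bf_{ba}$ for every $a$. The network is \emph{detailed balanced} if $f_{ab}=f_{ba}$ for all $a,b$.

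A \emph{link} is a pair $r=\{a,b\}$ with $f_r=f_{ab}+f_{ba}>0$, given an arbitrary orientation. Let $\be_i$ be the unit vectors, let $\be_0=0$, and put
\[
\nu_r=\be_b-\be_a,\qquad \xi_a=\frac{x_a}{m_a}-1,\qquad \ell_r=\frac{f_{ab}\xi_a+f_{ba}\xi_b}{f_r}.
\]
The total propensity of the link is $f_r(1+\ell_r)$. The chemical Fokker--Planck equation (CFPE) is the forward equation of
\begin{equation}\label{eq:cle}
\pd X=\sum_{a,b}k_{ab}X_a(\be_b-\be_a)\pd t+\sum_r\sqrt{f_r}\,s(\ell_r)\,\nu_r\pd W_r,
\end{equation}
where the $W_r$ are independent Brownian motions and, formally, $s(t)=\sqrt{1+t}$. Propensities can become negative \cite{SSG}, so a convention is needed far from equilibrium. We fix a smooth $s:\R\to[1/2,2]$, with bounded derivatives of all orders, such that $s(t)=\sqrt{1+t}$ for $|t|\le1/2$. This leaves the CFPE unchanged on the box $|x_i-m_i|\le m_i/2$. Equation \eqref{eq:cle} has a stable linear drift and bounded, uniformly elliptic noise, so it has a unique invariant law $\Pf$. Section 4 treats the Dirichlet formulation, which does not involve $s$.

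Let $\Ph$ be the image of $\Pf$ under rounding to the nearest lattice point. For $S\subset\{1,\dots,N\}$ with $d=|S|\ge1$, the \emph{modelling error} is the total variation distance between the marginals,
\[
\Err(S)=\TV(\Ph^S,\Pm^S)=\sup_{B\subset\mathbb Z^S}|\Ph^S(B)-\Pm^S(B)|.
\]
Unless stated otherwise, the positive constants $c$, $C$ and $V_0$ depend only on $s$.

\subsection{The role of the dimension}

The tensor method of \cite{LVE} replaces the CME by the CFPE, and Liao \cite{Liao} analysed the resulting errors. Using the system-size expansion, as Grima, Thomas and Straube \cite{GTS} had done for moments, he obtained a pointwise error of order $V^{-1/2}$ relative to the peak of the distribution, and of order $V^{-1}$ under detailed balance. The constants depend on the network. He then solved a $50$-species isomerization chain, with parameters chosen from the errors of a one-species birth--death process. This raises the question studied here: does the one-species modelling error carry over to a large network, and up to what number of species?

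The rigorous results known to us do not answer it. The steady-state diffusion approximations of \cite{Gur,BDF} concern a fixed dimension. Grunberg and Del Vecchio \cite{GD} bound the Wasserstein error of the linear noise approximation by a network-dependent multiple of $V^{-1/2}\log V$. Barbour, Luczak and Xia \cite{BLX} work in total variation and track the dimension. Their approximation is a discrete normal law, and their bounds contain $\log V$, powers of the dimension up to $N^4$, and constants depending on the spectra of the drift and diffusion matrices. Cornalba and Fischer \cite{CF} prove high-order accuracy for the related discretised Dean--Kawasaki equation, in weak metrics on finite time intervals.

These works cover models outside \eqref{eq:network}. Within \eqref{eq:network} we obtain the sharp dependence on $d$ and $V$, with no spectral assumption. The difficulty lies in $\Pf$, which is not explicit and may involve arbitrarily many time scales.

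\subsection{Summary of results}

\paragraph{Upper bounds}
Theorem \ref{thm:upper} gives, for every open network \eqref{eq:network} and every $S$,
\[
\Err(S)\le C\sqrt{d/V},\qquad\text{and}\qquad \Err(S)\le C\sqrt d/V\quad\text{under detailed balance}.
\]
In particular the bound for a marginal does not depend on $N$. An analogous effect, up to logarithms, is known for the time discretization of Langevin samplers with sparse interactions \cite{CCNW}.

\paragraph{Lower bounds}
For every detailed balanced network \eqref{eq:network} with comparable copy numbers and large $V$, Theorem \ref{thm:lower} shows that $\Err(S)$ has exact order $\min(1,\sqrt d/V)$. As $V\to\infty$, the joint error tends to zero if and only if $N/V^2\to0$, and it tends to one if $N/V^2\to\infty$. For the irreversible chain the threshold is $N\asymp V$ (Theorem \ref{thm:irreversible}).

\paragraph{Artificial boundary error}
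Theorem \ref{thm:boundary} compares $\Pf$ with the principal Dirichlet eigenfunction on a box, which is what the tensor method approximates. For \eqref{eq:network} it is a quantitative counterpart of \cite[Theorem 3.1]{Liao}.

\paragraph{Bimolecular reactions}
Theorem \ref{thm:cascade} shows that the upper bounds do not extend to bimolecular networks, even with detailed balance. In a regularised cascade with widely separated rates, $\lceil3\log_2V\rceil$ species suffice to make a one-species marginal almost entirely wrong.

\section{System-size expansion}

In this section we expand the stationary solution of \eqref{eq:cle}, with remainders that are uniform over all networks. In the variables $y_i=(x_i-m_i)/\sqrt{m_i}$ we have $\xi_i=y_i/\sqrt{m_i}$ and
\begin{equation}\label{eq:Y}
\pd Y=-AY\pd t+\sum_rv_r\sigma_r(Y)\pd W_r,\qquad \sigma_r=s(\ell_r),
\end{equation}
where $v_r=\sqrt{f_r}\,\mathrm{diag}(m)^{-1/2}\nu_r$ and $A$ is a constant matrix.

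\subsection{Single-molecule identities}

Let $p_t(a,i)$ be the probability that a molecule of type $a$, removed when it reaches $\emptyset$, has type $i$ at time $t$. Set $p_t(0,i)=0$. Then $(e^{-tA})_{ia}=\sqrt{m_a/m_i}\,p_t(a,i)$. Define
\[
u_t(a)=\big(p_t(a,i)/\sqrt{m_i}\big)_{i\in S},\qquad\text{so that}\quad |u_t(a)|\le V^{-1/2}.
\]
For $\omega=(r,t)$ with $r=\{a,b\}$ and $t>0$, write $\int\pd\omega=\sum_r\int_0^\infty\pd t$ and
\[
g(\omega)=\sqrt{f_r}\,\big(u_t(b)-u_t(a)\big),\qquad h(\omega)=\frac{f_{ab}u_t(a)+f_{ba}u_t(b)}{f_r}.
\]
Thus $g(\omega)$ is the restriction of $e^{-tA}v_r$ to $S$, and $|h|\le V^{-1/2}$.

\begin{lemma}\label{lem:identity}
Let $\Phi$ be a polynomial on $\R^S$ with $\Phi(0)=0$ and $\nabla\Phi(0)=0$, and let $\Delta=u_t(b)-u_t(a)$. Then
\begin{equation}\label{eq:bregman}
\int_0^\infty\!\sum_{a,b}f_{ab}\big[\Phi(u_t(b))-\Phi(u_t(a))-\nabla\Phi(u_t(a))\cdot\Delta\big]\pd t=\sum_{i\in S}m_i\Phi\Big(\frac{\be_i}{\sqrt{m_i}}\Big).
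\end{equation}
Moreover, for all $z\in\R^S$,
\begin{equation}\label{eq:carleson}
\int(z\cdot g)^2\pd\omega=|z|^2,\qquad \int|g|^2(z\cdot h)^2\pd\omega\le\frac{18}{V}|z|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The terms $f_{ab}[\Phi(u_t(b))-\Phi(u_t(a))]$ sum to zero by flux balance. By the backward equation for $p_t$, the remaining terms sum to $-\frac{\mathrm d}{\mathrm dt}\sum_{a\ge1}m_a\Phi(u_t(a))$. Since $p_t\to0$, this proves \eqref{eq:bregman}. The choice $\Phi(u)=(z\cdot u)^2$ gives the equality in \eqref{eq:carleson}.

Now take $\Phi(u)=(z\cdot u)^2|u|^2$. With $u=u_t(a)$, the bracket in \eqref{eq:bregman} equals
\[
(z\cdot u)^2|\Delta|^2+2(z\cdot u)(z\cdot\Delta)\big(|u+\Delta|^2-|u|^2\big)+(z\cdot\Delta)^2|u+\Delta|^2 .
\]
As $\big||u+\Delta|^2-|u|^2\big|\le2V^{-1/2}|\Delta|$, this is at least $\frac12(z\cdot u)^2|\Delta|^2-8(z\cdot\Delta)^2/V$. The right side of \eqref{eq:bregman} is at most $|z|^2/V$. Hence
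\[
\int_0^\infty\sum_{a,b}f_{ab}(z\cdot u_t(a))^2|\Delta|^2\pd t\le18|z|^2/V .
\]
Since $h$ is a convex combination of $u_t(a)$ and $u_t(b)$, Jensen's inequality finishes the proof.
\end{proof}

The inequality in \eqref{eq:carleson} is a Carleson-type embedding, and its proof follows the Bellman function method \cite{NTV}. The equality, with $S=\{1,\dots,N\}$, yields the Lyapunov equation $A+A^T=\sum_rv_rv_r^T$.

\subsection{Expansion of the stationary solution}

Let the $W_r$ be two-sided. We use the Malliavin derivative $D$ and the Sobolev norms $\|\cdot\|_{n,p}$ of \cite[Chapter 1]{Nua}, with $p\ge2$. For a family of random variables, the norm means the supremum over all components and times. In Sections 2 and 3, a random variable $F$ is $O(\eta)$ if $\|F\|_{n,p}\le C_{n,p}\eta$ for all $n,p$ once $V\ge V_0(n,p)$. We write $O_0(\eta)$ if this is asserted only for $n=0$. Only finitely many pairs $(n,p)$ will be needed.

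For an adapted family $U=(U_r(t))$ put
\[
\I[U](t)=\sum_r\int_{-\infty}^te^{-(t-t')A}v_r\,U_r(t')\pd W_r(t'),
\]
and define
\[
G=\I[1],\qquad Q=\tfrac12\I[\ell_r(G)],\qquad Z=-\tfrac18\I[\xi_a(G)\xi_b(G)].
\]
Here $G$ is the linear noise approximation, and $G(t)$ is standard Gaussian by \eqref{eq:carleson}. We also need the modified coefficients $\tilde\sigma_r=s(\xi_a/2)\,s(\xi_b/2)$.

\begin{lemma}\label{lem:expansion}
We have
\begin{equation}\label{eq:I}
\|\I[U]\|_{n,p}\le C_{n,p}\|U\|_{n,p}.
\end{equation}
In particular $Q=O(V^{-1/2})$ and $Z=O(V^{-1})$. For $V\ge V_0$, equation \eqref{eq:Y} has a stationary solution $Y=G+Q+O(V^{-1})$. Under detailed balance, the same equation with $\tilde\sigma$ in place of $\sigma$ has a stationary solution $\tilde Y=Y-Z+O(V^{-3/2})$.
\end{lemma}

\begin{proof}
A component of $\I[U](t)$ has the form $\int\phi\,U\pd W$, where $\phi$ is deterministic and $\int\phi^2=1$ by \eqref{eq:carleson}. Its $j$th derivative is $\int\phi\,D^jU\pd W$ plus $j$ terms, each of Hilbert--Schmidt norm $(\int\phi^2|D^{j-1}U|^2)^{1/2}$. The Hilbert space Burkholder inequality and Minkowski's inequality give \eqref{eq:I}.

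Each $\sigma_r$ is bounded, depends on at most two coordinates, and has $j$th derivatives bounded by $C_jV^{-j/2}$. So $U\mapsto\I[\sigma(U)]$ is a contraction in $\|\cdot\|_{0,p}$ for large $V$. Its fixed point $Y$ is a stationary solution. For $n\ge1$ the chain rule gives
\[
\|\sigma(U)\|_{n,p}\le C_nV^{-1/2}\|U\|_{n,p}+C_n(1+\|U\|_{n-1,np})^n .
\]
By induction on $n$, the Picard iterates are bounded in $\|\cdot\|_{n,p}$ for $V\ge V_0(n,p)$. Weak compactness gives $Y=O(1)$.

It follows that $\sigma(Y)=1+O(V^{-1/2})$, so $Y=G+O(V^{-1/2})$. Then $\sigma_r(Y)=1+\frac12\ell_r(G)+O(V^{-1})$, and \eqref{eq:I} gives the expansion of $Y$.

Under detailed balance $\ell_r=(\xi_a+\xi_b)/2$. Thus $\tilde\sigma_r$ and $\sigma_r$ agree to first order, and the same argument gives $\tilde Y=G+Q+O(V^{-1})$. Consequently $\sigma(Y)-\sigma(\tilde Y)=O(V^{-3/2})$. Taylor's formula gives $\sigma_r(\tilde Y)-\tilde\sigma_r(\tilde Y)=-\frac18\xi_a(G)\xi_b(G)+O(V^{-3/2})$. Now apply \eqref{eq:I}.
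\end{proof}

From now on $Y,\tilde Y,G,Q,Z$ without a time argument denote the values at time $0$, restricted to $S$.

\subsection{A rank-one reference solution}

Let $\gamma_m$ be the probability density proportional to $(x+m)^{4m-1}e^{-2x}$ on $x>-m$. This shifted Gamma law is the CFPE solution of the birth--death process \cite[Section 7.1]{Liao}. Its first four cumulants are $m,m,m,3m/2$. The next lemma compares the network with the Brownian energy process of \cite{CGGR}, which has product Gamma invariant laws.

\begin{lemma}\label{lem:gamma}
Assume detailed balance. On an extension of the probability space there is a vector $\Gamma$ with independent components such that $m_i+\sqrt{m_i}\,\Gamma_i$ has law $\gamma_{m_i}$ and $\tilde Y_i=\Gamma_i+O_0(V^{-3})$.
\end{lemma}

\begin{proof}
Put $\tau_a=(1+\xi_a/2)_+$ and $\pi=\prod_i\gamma_{m_i}$. Consider \eqref{eq:Y} with the coefficients $\sigma_r^\Gamma=\sqrt{\tau_a\tau_b}$. We have $(\tau_i\gamma_{m_i})'=-\xi_i\gamma_{m_i}$. So, with $\nabla_r=\nu_r\cdot\nabla_x$, the generator is
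\[
\sum_r\frac{f_r}2\big[(\xi_a-\xi_b)\nabla_r+\tau_a\tau_b\nabla_r^2\big]=\sum_r\frac{f_r}{2}\,\pi^{-1}\nabla_r\big(\tau_a\tau_b\pi\,\nabla_r\,\cdot\big).
\]
It maps $C_c^\infty$ to functions of $\pi$-mean zero. Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK} states that the martingale problem then has a stationary solution with marginal $\pi$. In the $y$ variables this is a weak solution of $\Gamma=\I[\sigma^\Gamma(\Gamma)]$.

Construct $\tilde Y$ from the same Brownian motions. The coefficients $\sigma_r^\Gamma$ and $\tilde\sigma_r$ agree when $|\xi_a|,|\xi_b|\le1$. Under $\pi$ this fails with probability at most $Ce^{-cV}$, so $\sigma^\Gamma(\Gamma)-\tilde\sigma(\Gamma)=O_0(V^{-3})$. The case $n=0$ of \eqref{eq:I} holds in any filtration, and gives
\[
\|\tilde Y-\Gamma\|_{0,p}\le C_pV^{-1/2}\|\tilde Y-\Gamma\|_{0,p}+C_pV^{-3}
\]
for the whole processes. For large $V$ the first term on the right is absorbed.
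\end{proof}

\subsection{The quadratic term}

For $i\in S$ we have $G_i=\int g_i\pd W$, where $\omega=(r,t)$ refers to the noise at time $-t$. The $g_i$ are orthonormal. Let $\partial_i$ be the Malliavin derivative in the direction $g_i$, so $\partial_jG_i=\delta_{ij}$. Its adjoint is $\partial_i^*F=G_iF-\partial_iF$. Write $\partial_z=\sum_iz_i\partial_i$, and $\partial F=(\partial_jF_i)_{ij}$ for a vector $F$. We use two standard inequalities \cite[Sections 1.3 and 1.5]{Nua}:
\begin{equation}\label{eq:meyer}
\E\Big(\sum_{i\in S}\partial_i^*U_i\Big)^2\le\E|U|^2+\E|\partial U|^2,\qquad
\Big\|\sum_{i\in S}\partial_i^*U_i\Big\|_{L^4}\le C\sqrt d\,\max_i\|U_i\|_{1,4}.
\end{equation}
Here $|\cdot|$ is the Euclidean or Frobenius norm. For matrices we also use the Schatten norm $|M|_4=(\mathrm{tr}(MM^T)^2)^{1/4}$.

The vector $Q$ can have length of order $\sqrt{d/V}$, so it is not a small perturbation when $d\gg V$. Its derivative is nevertheless small in the Schatten norm as long as $d\ll V^2$.

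\begin{lemma}\label{lem:Q}
We have $\E|\partial Q|_4^4\le Cd/V^2$, and $|\partial_z\partial Q|\le3|z|/\sqrt V$ for all $z\in\R^S$.
\end{lemma}

\begin{proof}
Write $\ell(\omega)=\ell_r(G(-t))$. It is Gaussian with variance at most $1/V$. Since $\E[G_j(0)G_a(-t)]=(e^{-tA})_{ja}$, we have $\partial_j\ell=h_j$. Therefore
\[
2\partial Q=M_1+M_2,\qquad M_1=\int gh^T\pd W,\qquad M_2=\int gg^T\ell\pd\omega .
\]

The matrix $M_1$ is a Gaussian series $\sum_j\zeta_jB_j$. Wick's formula expresses $\E|M_1|_4^4$ as three pairings. Two are $|\E M_1M_1^T|^2$ and $|\E M_1^TM_1|^2$. The third is $\sum_{j,l}\mathrm{tr}(B_jB_l^T)^2\le\sum_{j,l}|B_jB_l^T|^2=|\E M_1^TM_1|^2$. By \eqref{eq:carleson},
\[
\E M_1M_1^T=\int|h|^2gg^T\pd\omega\preceq\frac1VI,\qquad \E M_1^TM_1=\int|g|^2hh^T\pd\omega\preceq\frac{18}VI .
\]
Hence $\E|M_1|_4^4\le Cd/V^2$.

For a unit eigenvector $z$ of the symmetric matrix $M_2$, Jensen's inequality gives $(z^TM_2z)^4\le\int(z\cdot g)^2\ell^4\pd\omega$. Summing over an eigenbasis, we get $\E|M_2|_4^4\le\int|g|^2\,\E\ell^4\pd\omega\le3d/V^2$.

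Finally, $2\partial_z\partial Q=\int g\,[(z\cdot g)h+(z\cdot h)g]^T\pd\omega$. Bessel's inequality for the system $(g_i)$, together with \eqref{eq:carleson}, bounds its norm by $(1+\sqrt{18})|z|/\sqrt V$.
\end{proof}

\section{Modelling error}

We prove the upper bounds in the Hellinger distance $\Hel(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_{L^2}$, which we also apply to random vectors through their laws. This metric does not increase under measurable maps, and $\Hel^2$ is jointly convex and at most $\|\mu-\mu'\|_{L^1}$. For probability measures, $\TV\le\Hel$ and $\Hel^2$ is subadditive over products.

\subsection{Perturbation of Wiener functionals}

The next proof uses localised integration by parts, as in \cite{BC}, and the dual formula for the Hellinger distance, as in \cite{LMS}. Localising in the Schatten norm makes the constant independent of $d$.

\begin{lemma}\label{lem:perturb}
Let $0<\varepsilon\le1$. Let $B$ and $R$ be random vectors in $\R^S$, with the components of $B$ in the second Wiener chaos. Suppose that
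\[
\E|\partial B|_4^4\le C_0\varepsilon^2,\qquad|\partial_z\partial B|\le|z|\ \text{ for all }z,\qquad\max_i\|R_i\|_{2,4}\le C_0\varepsilon/\sqrt d .
\]
Then $\Hel(G+B,\,G+B+R)\le C\varepsilon$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
By Minkowski's inequality, $|R|$, $|\partial R|$ and $|\partial^2R|$ have $L^4$ norms at most $C\varepsilon$. Let $\chi=\psi(|\partial B|_4^4+|\partial R|^2)$, where $\psi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,2^{-9}]$ and to $0$ on $[2^{-8},\infty)$. Put $F_\theta=G+B+\theta R$, and let $\mu_\theta$ be the image of the measure $\chi^2\mathbb P$ under $F_\theta$. By Markov's inequality $\E(1-\chi^2)\le C\varepsilon^2$. So $\mu_\theta$ is within Hellinger distance $C\varepsilon$ of the law of $F_\theta$, and it remains to compare $\mu_0$ with $\mu_1$.

On the support of $\chi$, the matrix $J=\partial F_\theta=I+\partial B+\theta\,\partial R$ has an inverse of operator norm at most $2$. Put $L=1+|\partial^2R|$. Then $|\partial_zJ|\le L|z|$. Also $|\partial\chi|\le CL$, because $\big|\partial_z|\partial B|_4^4\big|\le4|\partial B|_4^3\,|\partial_z\partial B|$.

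Let $U=\chi J^{-1}R$. Differentiating $J^{-1}$ in this product gives the matrix with columns $-\chi J^{-1}(\partial_lJ)z$, evaluated at $z=J^{-1}R$. By symmetry of second derivatives, this matrix is $-\chi J^{-1}\partial_zJ$. Hence $|\partial U|\le C(L|R|+|\partial R|)$. By \eqref{eq:meyer}, the variable
\[
\Xi_\theta=\sum_i\partial_i^*U_i-\partial\chi\cdot J^{-1}R
\]
satisfies $\E\,\Xi_\theta^2\le C\varepsilon^2$. Since $\sum_i\partial_i^*(\chi U_i)=\chi\Xi_\theta$, we obtain
\[
\E[\chi^2\,\nabla\phi(F_\theta)\cdot R]=\E[\chi\,\phi(F_\theta)\,\Xi_\theta],\qquad\phi\in C_c^\infty(\R^S).
\]

Pointwise optimisation and approximation give
\[
\Hel^2(\mu_0,\mu_1)=\sup\Big\{\int\frac{\phi}{1+\phi}\pd\mu_1-\int\phi\pd\mu_0:\ \phi\in C_c^\infty,\ \phi>-1\Big\}.
\]
For such $\phi$ let $\phi_\theta=\phi/(1+\theta\phi)$, whose $\theta$-derivative is $-\phi_\theta^2$. Then
\[
\frac{\mathrm d}{\mathrm d\theta}\int\phi_\theta\pd\mu_\theta=\E\big[-\chi^2\phi_\theta(F_\theta)^2+\chi\,\phi_\theta(F_\theta)\,\Xi_\theta\big]\le\tfrac14\E\,\Xi_\theta^2\le C\varepsilon^2 .
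\]
Integration over $\theta\in[0,1]$ completes the proof.
\end{proof}

\subsection{Upper bounds}

\begin{lemma}\label{lem:oned}
For $m\ge V_0$, the squared Hellinger distance from the Poisson law of mean $m$ is at most $C/m$ for the rounded normal law $\mathcal N(m,m)$, and at most $C/m^2$ for the rounded law $\gamma_m$.
\end{lemma}

\begin{proof}
Consider an integer $m+\sqrt m\,y$ with $|y|\le m^{1/12}$. By Stirling's formula, each of the three laws gives it mass
\[
\frac{e^{-y^2/2}}{\sqrt{2\pi m}}\Big(1+\beta\,\frac{y^3-3y}{6\sqrt m}+O\Big(\frac{1+y^6}m\Big)\Big),
\]
with $\beta=0$ for the normal law and $\beta=1$ for the other two. Averaging a density over a centred unit cell affects only the remainder. Outside this range each law has mass $O(m^{-2})$, by Markov's inequality for the $24$th moment. Summing the squared differences of the square roots gives both claims.
\end{proof}

\begin{theorem}\label{thm:upper}
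For every open network \eqref{eq:network} and every set $S$ of $d$ species,
\[
\Err(S)\le\Hel(\Ph^S,\Pm^S)\le C\sqrt{d/V}.
\]
If the network is detailed balanced, then
\[
\Err(S)\le\Hel(\Ph^S,\Pm^S)\le C\frac{\sqrt d}V\qquad\text{and}\qquad\Hel\Big(\Pf^S,\prod_{i\in S}\gamma_{m_i}\Big)\le C\frac{\sqrt d}V .
\]
The constant $C$ depends only on the cutoff $s$.
\end{theorem}

\begin{proof}
Let $\varepsilon=\sqrt{d/V}$ in the first case and $\varepsilon=\sqrt d/V$ in the second. Since $\Hel\le\sqrt2$, we may assume $V\ge V_0$ and $\varepsilon\le1$.

In the first case, Lemma \ref{lem:perturb} with $B=0$ and $R=Y-G$ gives $\Hel(Y,G)\le C\varepsilon$. Round both vectors in the $x$ variables and apply Lemma \ref{lem:oned}.

In the second case, let $\zeta$ be uniform on $[-1/V,1/V]^S$ and independent of everything else. Both $Y$ and, for fixed $\zeta$, $\tilde Y+\zeta$ have the form $G+Q+O(V^{-1})$. Lemmas \ref{lem:Q} and \ref{lem:perturb}, with $B=Q$, and convexity give $\Hel(Y,\tilde Y+\zeta)\le C\varepsilon$. By Lemma \ref{lem:gamma},
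\[
\Hel^2(\tilde Y+\zeta,\Gamma+\zeta)\le V\sum_{i\in S}\E|\tilde Y_i-\Gamma_i|\le C\varepsilon^2 .
\]
The Fisher information of $\Gamma_i$ for translations is $4m_i/(4m_i-2)\le2$. Hence $\Hel^2(\Gamma+\zeta,\Gamma)\le\E|\zeta|^2\le\varepsilon^2$. Together these bounds give $\Hel(Y,\Gamma)\le C\varepsilon$, which is the last claim. Rounding and Lemma \ref{lem:oned} give the other one.
\end{proof}

\subsection{Lower bounds}

Let $H_n$ be the monic Hermite polynomials, and define
\begin{equation}\label{eq:kappa}
\kappa_{i,n}=m_i^{-n/2}\int_0^\infty\sum_{a,b}f_{ab}\big(p_t(a,i)-p_t(b,i)\big)^n\pd t,\qquad n=3,4.
\end{equation}
By \eqref{eq:carleson}, $|\kappa_{i,n}|\le V^{1-n/2}$. We show that these numbers are the leading errors in the Hermite moments, and that the errors of different species accumulate.

\begin{lemma}\label{lem:statistic}
Let $n\in\{3,4\}$, and assume detailed balance if $n=4$. Put
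\[
\varepsilon=\sqrt d\,V^{1-n/2},\qquad T(x)=\frac1{\sqrt d}\sum_{i\in S}H_n\Big(\frac{x_i-m_i}{\sqrt{m_i}}\Big).
\]
For $V\ge V_0$,
\[
\Big|\Ph(T)-\Pm(T)-\frac1{\sqrt d}\sum_{i\in S}\kappa_{i,n}\Big|\le\frac{C\varepsilon}{\sqrt V}.
\]
Under both $\Ph$ and $\Pm$ we have $|\E T|\le C\varepsilon$ and $\|T-\E T\|_{L^4}\le C(1+\varepsilon/\sqrt V)$.
\end{lemma}

\begin{proof}
Under $\Pm$ the summands are independent and have bounded fourth moments. Their means are $m_i^{1-n/2}$. This settles the claims about $\Pm$.

Write $F_i\simeq F_i'$ if $F_i-F_i'=\partial_i^*U_i+O_0(V^{-(n-1)/2})$ with $\|U_i\|_{1,4}\le C$. In that case $d^{-1/2}\sum_i(F_i-F_i')$ has mean of size at most $C\varepsilon/\sqrt V$. By \eqref{eq:meyer}, its $L^4$ norm is at most $C(1+\varepsilon/\sqrt V)$. It therefore suffices to compute the summands of $T$ modulo $\simeq$. We drop the index $i$.

\emph{Step 1: rounding.} Let $X=m+\sqrt m\,Y$. Let $\rho$ be a fixed bounded, piecewise continuous, $1$-periodic function of mean zero, and let $\rho_1$ be its periodic primitive of mean zero. For $F=O(1)$,
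\[
\rho(X)F=-\partial^*\big[m^{-1/2}\rho_1(X)F\big]+\rho_1(X)\,m^{-1/2}\partial^*F+\rho(X)(1-\partial Y)F .
\]
The bracket is bounded in $\|\cdot\|_{1,4}$. The last two terms are $V^{-1/2}$ times terms of the same form as the left side. Applying the identity to them once more, we find $\rho(X)F=\partial^*U+O_0(V^{-1})$ with $\|U\|_{1,4}\le C$.

The rounded variable is $\hat Y=Y+\rho(X)/\sqrt m$, where $\rho(x)=\lfloor x+1/2\rfloor-x$. We have
\[
H_n(\hat Y)=H_n(Y)+\frac{\rho(X)}{\sqrt m}H_n'(Y)+\frac{\rho(X)^2}{2m}H_n''(Y)+O_0(V^{-3/2}).
\]
Both $\rho$ and $\rho^2-1/12$ have mean zero. Also $H_n''(Y)=n(n-1)\partial^*H_{n-3}(G)+O(V^{-1/2})$. Hence $H_n(\hat Y)\simeq H_n(Y)$.

\emph{Step 2: $n=3$.} We have $H_3(Y)=\partial^*H_2(G)+3H_2(G)Q+O(V^{-1})$ and
\[
H_2(G)Q=\partial^*(GQ+\partial Q)+\partial^2Q .
\]
Let $u_a$ be the $i$th component of $u_t(a)$, and let $\Delta=u_b-u_a$. The proof of Lemma \ref{lem:Q} gives $\partial^2Q=\int_0^\infty\sum_{a,b}f_{ab}u_a\Delta^2\pd t$. Identity \eqref{eq:bregman} with $\Phi(u)=u^3$ reads $3\partial^2Q-\kappa_{i,3}=m^{-1/2}$. Thus $H_3(\hat Y)\simeq m^{-1/2}+\kappa_{i,3}$.

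\emph{Step 3: $n=4$.} Lemmas \ref{lem:expansion} and \ref{lem:gamma} give $H_4(Y)=H_4(\Gamma)+4H_3(G)Z+O_0(V^{-3/2})$. Moreover,
\[
H_3(G)Z=\partial^*\big(H_2(G)Z+G\,\partial Z+\partial^2Z\big)+\partial^3Z .
\]
The variable $Z$ is cubic in the noise, and $\partial\xi_a(G(-t))=u_a$. Hence
\[
4\partial^3Z=-3\int_0^\infty\sum_rf_r\Delta^2u_au_b\pd t .
\]
Under detailed balance, \eqref{eq:bregman} with $\Phi(u)=u^4$ reads
\[
2\int_0^\infty\sum_rf_r\Delta^2(\Delta^2+3u_au_b)\pd t=\frac1m .
\]
So $4\partial^3Z=\kappa_{i,4}-1/(2m)$. Since $\E H_4(\Gamma)=3/(2m)$,
\[
H_4(\hat Y)\simeq\big[H_4(\Gamma)-\E H_4(\Gamma)\big]+\frac1m+\kappa_{i,4}.
\]
The brackets are independent over $i$, centred, and bounded in $L^4$. This proves the lemma.
\end{proof}

\begin{proposition}\label{prop:lower}
In the setting of Lemma \ref{lem:statistic}, suppose that $\kappa_{i,n}\ge c_0V^{1-n/2}$ for all $i\in S$, where $c_0>0$. Then, with constants depending also on $c_0$, for $V\ge V_0$,
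\[
\Err(S)\ge c\min(1,\varepsilon)\qquad\text{and}\qquad\Err(S)\ge1-C(\varepsilon^{-2}+V^{-1}).
\]
\end{proposition}

\begin{proof}
For large $V$ the two means of $T$ differ by at least $c_0\varepsilon/2$. Chebyshev's inequality, applied at their midpoint, gives the second bound.

For the first bound, suppose that $\varepsilon\le1$. Then $\|T\|_{L^4}\le C$ under both laws, so $\|T1_{|T|>L}\|_{L^2}\le C/L$. Split $T$ at the level $L$. The Cauchy--Schwarz inequality and Theorem \ref{thm:upper} give
\[
c_0\varepsilon/2\le2L\,\Err(S)+\frac CL\Hel(\Ph^S,\Pm^S)\le2L\,\Err(S)+\frac{C\varepsilon}L .
\]
A large constant $L$ yields $\Err(S)\ge c\varepsilon$. If $\varepsilon>1$, pass to a subset of $S$ for which $\varepsilon\in[1/2,1]$. This does not increase the error.
\end{proof}

\begin{theorem}\label{thm:lower}
Let the open network \eqref{eq:network} be detailed balanced, and suppose that $m_i\le KV$ for all $i\in S$. Then, with constants depending only on $K$ and $s$, for $V\ge V_0$,
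\[
c\min\Big(1,\frac{\sqrt d}V\Big)\le\Err(S)\le C\min\Big(1,\frac{\sqrt d}V\Big),\qquad\Err(S)\ge1-C\Big(\frac{V^2}d+\frac1V\Big).
\]
\end{theorem}

\begin{proof}
Let $q_i=\sum_bk_{ib}$ and $t\le V/(4m_iq_i)$. Then $p_t(i,i)\ge1-q_it\ge3/4$. For a species $b\ne i$, reversibility gives
\[
p_t(b,i)=\frac{m_i}{m_b}\,p_t(i,b)\le\frac{m_iq_it}V\le\frac14 .
\]
So $p_t(\cdot,i)$ changes by at least $1/2$ across every link containing $i$. These links have total flux $2m_iq_i$, and all terms in \eqref{eq:kappa} are non-negative for $n=4$. Therefore
\[
\kappa_{i,4}\ge\frac V{32m_i^2}\ge\frac1{32K^2V}.
\]
Apply Proposition \ref{prop:lower} and Theorem \ref{thm:upper}.
\end{proof}

\begin{remark}
{\rm The lower bound is not an effect of rounding. By Step 1 of Lemma \ref{lem:statistic}, the defect $\kappa_{i,4}$ is already present in the fourth Hermite moment of $\Pf$.}
\end{remark}

\section{Artificial boundary error}

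Let $\Omega=\{x:|x_i-m_i|<w\sqrt{m_i}\text{ for all }i\}$, where $1\le w\le\sqrt V/2$. The cutoff $s$ is inactive in $\Omega$. Let $(\lambda_\Omega,P_\Omega)$ be the principal Dirichlet eigenpair of the CFPE operator on $\Omega$, with $P_\Omega$ normalised to a probability density. Put $q=\max_{i\ge1}\sum_bk_{ib}$, and let $\gamma\in(0,q]$ be the smallest eigenvalue of $(A+A^T)/2$.

\begin{theorem}\label{thm:boundary}
For every open network \eqref{eq:network} and $1\le w\le\sqrt V/2$,
\[
\TV(P_\Omega,\Pf)\le C\,\frac{Nq}{\gamma}\,e^{-cw^2}.
\]
\end{theorem}

\begin{proof}
We may assume $V\ge V_0$. We work with the full process \eqref{eq:Y}.

\emph{Step 1: exits are rare.} In the stationary state and for a unit vector $z$, the variable $z\cdot Y(t)$ is a stochastic integral with quadratic variation at most $4$. So it is sub-Gaussian. Flux balance and the Cauchy--Schwarz inequality give $\|A\|\le2q$. On $[0,1/q]$, the supremum of $|Y_i|$ is bounded by
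\[
|Y_i(0)|+\int_0^{1/q}|(AY)_i|\pd t
\]
plus the maximal modulus of a martingale with quadratic variation at most $8A_{ii}/q\le8$. All three terms are sub-Gaussian with absolute constants. Hence the stationary process visits the complement of $\Omega$ during a given interval of length $t_*$ with probability at most
\[
\eta=CN(1+qt_*)e^{-cw^2}.
\]

\emph{Step 2: mixing.} Let $J(t)$ be the derivative of the solution with respect to its initial value, in a unit direction $z$. It satisfies
\[
J(t)=e^{-tA}z+\sum_r\int_0^te^{-(t-t')A}v_r\,\big(\nabla\sigma_r(Y(t'))\cdot J(t')\big)\pd W_r(t').
\]
We have $\sum_r\int_t^\infty(e^{-t'A}v_r)_i^2\pd t'=|e^{-tA^T}\be_i|^2\le e^{-2\gamma t}$. This implies $\sum_r\int_0^\infty e^{\gamma t}(e^{-tA}v_r)_i^2\pd t\le2$. By the It\^o isometry, the supremum $M$ of $e^{\gamma t}\E J_i(t)^2$ over $i$ and over a bounded time interval satisfies $M\le1+CM/V$. Thus $\E|J(t)|^2\le2Ne^{-\gamma t}$.

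The diffusion matrix is at least $\gamma I/2$. The Bismut--Elworthy--Li formula \cite{EL} therefore bounds the derivative of the semigroup $P_t$ by
\[
|z\cdot\nabla P_t\phi|\le\frac{\|\phi\|_\infty}t\Big(\frac2\gamma\int_0^t\E|J(t')|^2\pd t'\Big)^{1/2}.
\]
At $t=1/\gamma$ this is at most $2\sqrt N\|\phi\|_\infty$. Combined with the decay of $J$, it gives $|\nabla P_t\phi|\le CNe^{-\gamma t/2}\|\phi\|_\infty$ for $t\ge1/\gamma$. From any point of $\Omega$, the law at time $t$ is then within $CN^{3/2}we^{-\gamma t/2}$ of the invariant law. Choose $t_*=C(w^2+\log N)/\gamma$ so that this distance is at most $\eta$.

\emph{Step 3: the eigenvalue.} Suppose that $\eta\le1/8$. Let $a_j$ be the probability that the stationary process stays in $\Omega$ during $[0,jt_*]$. Then $a_1\ge1-\eta$. The Markov property at time $(j-1)t_*$ and Steps 1 and 2 give $a_j-a_{j+1}\le2\eta a_{j-1}$. By induction, $a_{j+1}\ge(1-4\eta)a_j$. The killed transition operator at time $t_*$ has spectral radius $e^{\lambda_\Omega t_*}$, so $e^{\lambda_\Omega t_*}\ge1-4\eta$.

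Start the unkilled process from $P_\Omega$. Its law at time $t_*$ dominates $e^{\lambda_\Omega t_*}P_\Omega$ and is within $\eta$ of $\Pf$. Thus $\TV(P_\Omega,\Pf)\le5\eta$. Whatever the size of $\eta$, we have
\[
\TV(P_\Omega,\Pf)\le8\eta\le C(Nq/\gamma)^2e^{-cw^2}.
\]
Since $\TV\le1$, we may take the square root of this bound.
\end{proof}

\section{Illustrations}

\subsection{The reversible isomerization chain}

Consider $\emptyset\rightleftharpoons X_1\rightleftharpoons\cdots\rightleftharpoons X_N\rightleftharpoons\emptyset$, with inflow propensities $V$ and all other rate constants equal to $1$. Then $m_i=V$. The example in \cite[Section 7.2]{Liao} has $N=50$ and $V=500$.

For large $V$, Theorem \ref{thm:lower} shows that each one-species marginal has error of order $1/V$, whatever the length of the chain. In this sense the modelling error of the birth--death process does carry over. The joint error has order $\min(1,\sqrt N/V)$. Accurate marginals therefore do not certify the joint distribution.

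Here $q=2$ and $\gamma=4\sin^2(\pi/(2N+2))$. Suppose that $C\log(NV)\le w^2\le V/4$ with $C$ large. Theorem \ref{thm:boundary} then gives $\TV(P_\Omega,\Pf)\le V^{-2}$, and the same conclusions hold for the Dirichlet eigenfunction.

\subsection{An irreversible chain}

Without detailed balance the threshold can drop from $V^2$ to $V$.

\begin{theorem}\label{thm:irreversible}
Consider $\emptyset\to X_1\to\cdots\to X_N\to\emptyset$, with inflow propensity $V\ge V_0$ and all other rate constants equal to $1$. For $S\subset\{2,\dots,N\}$,
\[
c\min\big(1,\sqrt{d/V}\big)\le\Err(S)\le C\min\big(1,\sqrt{d/V}\big),\qquad\Err(S)\ge1-C\Big(\frac Vd+\frac1V\Big).
\]
\end{theorem}

\begin{proof}
All means and all non-zero fluxes equal $V$, and $p_t(a,i)=e^{-t}t^{i-a}/(i-a)!$ for $1\le a\le i$. Fix $i\ge2$, and consider the differences $p_t(a,i)-p_t(b,i)$ over the reactions $a\to b$. By \eqref{eq:carleson}, the integrals of their squares sum to $1$.

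The reaction leaving $i$ has difference $e^{-t}$. Its square and cube integrate to $1/2$ and $1/3$. The reaction entering $i$ has difference $(t-1)e^{-t}$. Its square and cube integrate to $1/4$ and $-4/27$. All other differences have modulus at most $1/e$. Hence
\[
\sqrt V\,\kappa_{i,3}\ge\frac13-\frac4{27}-\frac1{4e}>0.09 .
\]
Apply Proposition \ref{prop:lower} with $n=3$, and Theorem \ref{thm:upper}.
\end{proof}

\subsection{A dimerization cascade}

We now leave the class \eqref{eq:network} and consider
\begin{equation}\label{eq:cascade}
\emptyset\rightleftharpoons2X_1,\qquad X_1\rightleftharpoons X_2,\qquad2X_{j-1}\rightleftharpoons X_j\quad(3\le j\le N).
\end{equation}
The $j$th pair has stoichiometric vector $\nu_j$ and mass-action propensities $k_j\alpha_j^\pm$. With $\alpha(x)=x(x-1)/V$, these are given by
\[
(\alpha_1^+,\alpha_1^-)=(V,\alpha(x_1)),\quad(\alpha_2^+,\alpha_2^-)=(x_1,x_2),\quad(\alpha_j^+,\alpha_j^-)=(\alpha(x_{j-1}),x_j).
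\]
The network is detailed balanced. The CME has two communicating classes, distinguished by the parity of $x_1+x_2$. By \cite{ACK}, the stationary law on each is a conditioned product of Poisson laws with mean $V$. So for $N\ge3$ the $X_N$-marginal is Poisson with mean $V$ in every stationary state.

For the CFPE we regularise as in \eqref{eq:cle}, taking
\begin{equation}\label{eq:cle2}
\pd X=\sum_j\nu_j\Big[k_j(\alpha_j^+-\alpha_j^-)\pd t+\sqrt{2Vk_j}\;s\Big(\frac{\alpha_j^++\alpha_j^-}{2V}-1\Big)\pd W_j\Big].
\end{equation}
Here $\alpha$ is continued outside $[V/2,3V/2]$ along its tangent lines. For large $V$, the forward equation of \eqref{eq:cle2} is exactly the CFPE on the box $|x_i-V|\le V/5$.

\begin{theorem}\label{thm:cascade}
Let $V\ge V_0$ and $N=\lceil3\log_2V\rceil$. There are $k_1,\dots,k_N>0$ such that \eqref{eq:cle2} has a unique invariant law $\Pf$, and
\[
\Pf\{x_N<0.96V\}\ge1-C/V .
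\]
Consequently $\Err(\{N\})\ge1-C/V$.
\end{theorem}

\begin{proof}
Let $\mu_1$ be the invariant law of \eqref{eq:cle2} for the first pair alone. For a law $\mu$ of $x_{j-1}$, let $\Psi_j(\mu)$ be the invariant law of the one-dimensional diffusion whose drift and squared noise coefficient are
\[
\mu(\alpha_j^+)-x\qquad\text{and}\qquad2V\int s\Big(\frac{\alpha_j^++x}{2V}-1\Big)^2\pd\mu .
\]
The explicit formula for its density shows that $\Psi_j$ is continuous in the Wasserstein distance $W_1$. Put $\mu_j=\Psi_j(\mu_{j-1})$, and let $b_j$ be the mean of $\mu_j$.

\emph{Step 1: separation of time scales.} We use the standard averaging argument \cite{Kur}. In this step $V$ is fixed, and constants may depend on $V$ and on the rates already chosen. We claim that, for the cascade with $j$ species, the rates can be chosen so that
\begin{itemize}
\item the generator satisfies $\mathcal L|x|^2\le C-c|x|^2$, and
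\item the invariant $x_j$-marginal is arbitrarily close to $\mu_j$ in $W_1$.
\end{itemize}
The first property and uniform ellipticity give a unique invariant law with finite second moments. The case $j=1$ is clear.

Fix suitable $k_1,\dots,k_{j-1}$, with invariant law $\pi'$ and $x_{j-1}$-marginal $\mu$. Write $x'=(x_1,\dots,x_{j-1})$ and $k_j=\delta$. The drift has linear growth, so for small $\delta$,
\[
\mathcal L|x'|^2\le C-c|x'|^2+C\delta^2x_j^2,\qquad\mathcal Lx_j^2\le\delta\,(C+C|x'|^2-x_j^2).
\]
Adding these inequalities gives the first property. Integrating each against the invariant law shows that its second moments stay bounded as $\delta\to0$.

Consider a weak limit of the invariant laws as $\delta\to0$. It annihilates the generator of the first $j-1$ pairs, applied to any test function of $(x',x_j)$. By uniqueness of $\pi'$, it is the product of $\pi'$ and a law for $x_j$. It also annihilates $\delta^{-1}\mathcal L\phi(x_j)$, which does not depend on $\delta$. So the second factor is $\Psi_j(\mu)$. The moment bound gives convergence in $W_1$, and continuity of $\Psi_j$ completes the induction.

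\emph{Step 2: amplification.} Each $\mu_j$ is invariant for a diffusion whose drift has slope at most $-1$ and whose squared noise coefficient is at most $CV$. By It\^o's formula, its $p$th absolute moment about the zero of the drift is at most $C_pV^{p/2}$. This zero is $V+O(1)$ for $j=1$, and $b_j$ for $j\ge2$. As long as the means lie in $[0.85V,1.1V]$, the regularisation therefore changes each fixed moment equation by $O(V^{-10})$.

We have $b_2=b_1$. For $j\ge2$, the second moment equation shows that $\mu_j$ has variance $b_j+O(V^{-10})$. Hence
\begin{equation}\label{eq:square}
b_{j+1}=\mu_j(\alpha)=b_j^2/V+O(V^{-10}),\qquad j\ge2 .
\end{equation}

\emph{Step 3: the initial defect.} Put $u=x-V$ and $U=x(x-1)-V^2=u^2+(2V-1)u-V$. The moment equations of $\mu_1$ state that
\[
R_n=Uu^n-n(2V^2+U)u^{n-1}
\]
has mean $O(V^{-10})$. Under the Poisson law, $\E[U\phi(u)]=V^2\E[\phi(u+2)-\phi(u)]$. The Poisson mean of $R_n$ is therefore
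\[
r_n=V^2\,\E\big[(u+2)^n-u^n-n(u+2)^{n-1}-nu^{n-1}\big].
\]
Thus $r_0=r_1=r_2=0$, $r_3=-4V^2$, and $r_n=O(V^{(n+1)/2})$.

Let $M_n$ be the mean of $u^n$ under $\mu_1$ minus its Poisson mean. Then $M_0=0$, $M_n=O(V^{n/2})$, and
\begin{multline}\label{eq:moments}
M_{n+2}+(2V-1-n)M_{n+1}-\big(V+n(2V-1)\big)M_n\\-n(2V^2-V)M_{n-1}=-r_n+O(V^{-10}).
\end{multline}
For $\bar M_n=V^{-n/2}M_n$ this gives
\[
\bar M_{n+1}=n\bar M_{n-1}+O\Big(V^{-1/2}\max_{l\le n+2}|\bar M_l|+V^{-1}\Big).
\]
Induction on $n$ gives $\bar M_n=O(V^{-1/2})$ for every $n$. A second induction gives $\bar M_n=O(V^{-1})$. In particular $M_5=O(V^{3/2})$.

The cases $n=0,1,2$ of \eqref{eq:moments} give
\[
M_l=(-2V)^{l-1}\big(1+O(V^{-1})\big)M_1+O(V^{-8}),\qquad l=2,3,4.
\]
The case $n=3$ then reads $-16V^4(1+O(V^{-1}))M_1=4V^2+O(V^{3/2})$. Therefore
\[
b_1=V-\frac{1+o(1)}{4V^2}.
\]

\emph{Step 4: conclusion.} By \eqref{eq:square} and induction,
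\[
\log\frac{b_j}V=-(1+o(1))\frac{2^j}{16V^3},\qquad\text{uniformly for }2\le j\le N .
\]
Since $2^N<2V^3$, the means stay in $[0.88V,V]$, as Step 2 requires. Since $2^N\ge V^3$, we have $b_N\le0.94V$ for large $V$. Chebyshev's inequality gives $\mu_N\{x<0.96V\}\ge1-C/V$, and Step 1 transfers this bound to $\Pf$. The Poisson law gives mass at most $C/V$ to $\{x\le0.97V\}$, which proves the last claim.
\end{proof}

\section{Discussion}

For open monomolecular networks, the modelling error of the regularised CFPE is bounded in terms of two numbers: how many species are observed, and the smallest mean copy number. Stiffness and the shape of the reaction graph do not enter. They affect only the size of the computational box, and only through a logarithm. With detailed balance and comparable copy numbers, the joint distribution is accurate precisely when $N\ll V^2$. In that range Theorem \ref{thm:upper} also shows that the CFPE solution is close to an explicit rank-one tensor.

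The cascade \eqref{eq:cascade} shows why the small error of a subsystem cannot be transferred to a larger network in general. Its first pair of reactions has a relative error of order $V^{-3}$ in the mean, and each dimerization doubles that error. Exponential growth of fluctuations under repeated multiplication is studied in \cite{AM}. Here the exact fluctuations stay Poissonian, and it is the approximation error that grows.

We have not evaluated the constants, so the theorems do not give a numerical certificate at $V=500$. The bounds are in total variation and do not imply pointwise estimates. We leave open the limiting value of the error when $N/V^2$ converges, and whether Theorem \ref{thm:cascade} holds with rate constants of comparable size.

\end{document}
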